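# The Worst-Case Price of Sharing Shape Functions Across Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive classifiers with many classes are kept small by sharing shape functions among the classes. In a Neural Basis Model (NBM), each feature has $S$ shape functions, called subnets, and each of the $C$ classes only reweights them. The default is $S=1$. We determine what this sharing can cost relative to an additive model with class-specific shape functions. With at least two features, the worst-case fraction of accuracy retained is exactly $\min\{1,(S+1)/C\}$. Thus no use of the subnets has a better guarantee than keeping $S+1$ classes and discarding the rest. The limit holds for arbitrary shape functions, even if a ReLU network of fixed size replaces the final linear layer. For cross-entropy there is a sharp threshold: $C-1$ subnets lose nothing, while $C-2$ can be within $\varepsilon$ of uniform guessing when the unshared model has loss at most $\varepsilon$. We also determine this threshold for every family of interaction terms in which no term sees all the features. With all interactions up to a fixed order and at least $\log_2 C$ features, we determine the retained accuracy up to a factor $O(\log^2 C)$.

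## 1 Introduction

Generalized additive models (GAMs) [1] are used when predictions must be inspected, because each feature acts through a function that can be plotted. With $D$ features and $C$ classes, a GAM has $DC$ such functions [2]. This quickly becomes too many to store or to read.

Radenovic, Dubey and Mahajan [3] reduce this cost in two ways. Their Neural Basis Models share basis functions across features, and share shape functions across classes. The second restriction can be relaxed by giving each feature $S$ subnets, as in Neural Additive Models (NAMs) [4]. On a seven-class dataset, [3] finds little benefit from raising $S$ from 1 to 5. It uses $S=1$ elsewhere, including on a task with 1,486 classes. Its theory concerns the first kind of sharing, for a scalar output.

In this work, we ask how far the multi-class architecture can be improved by better shape functions, more subnets, or interaction terms. Counting ranks does not answer this question. A single nonlinear shape function can encode the whole value of its feature. With one feature, $S=1$ already represents every classifier. We show that a second feature changes the answer completely.

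We prove four results.

(i) For $D\ge2$, the worst-case fraction of a GAM's accuracy that $S$ subnets can retain is exactly $\min\{1,(S+1)/C\}$. The impossibility result assumes nothing about the shape functions and allows a nonlinear output network of fixed size.

(ii) With interactions, let $\kappa$ be the smallest number of shape functions that see any one feature. The retained fraction is exactly $\min\{1,(\kappa+1)/C\}$ for every graph of pairwise interactions other than the complete graph.

(iii) If no term sees all the features, cross-entropy has a sharp threshold at $\kappa=C-1$. From that value on, every GAM is reproduced. Below it, the best loss can exceed $\ln C-\varepsilon$ while a GAM has loss at most $\varepsilon$.

(iv) With all interactions up to a fixed order and $D\ge\log_2C$, the fraction $\min\{1,(\kappa+1)/C\}$ is optimal up to $O(\log^2C)$. The example has at most $C^2$ data points.

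## 2 Related work

Sharing a few scores among many responses goes back to the stereotype model [5] and reduced-rank generalized linear models [6]. Foygel et al. [7] penalize the rank of each feature's component functions in additive regression. NAMs and NBMs fix this rank through the number of subnets, and recent work adds feature selection to both [8]. To our knowledge, the resulting worst-case loss of accuracy has not been determined.

The softmax bottleneck [9] shows that low-rank logits cannot represent every conditional distribution. Sign-rank arguments give related limits for embedding-based retrieval [10]. Closest to Theorem 1 is the study of communication with real numbers [11, 12, 13]. In particular, Nisan and Segal [13] bound the message dimension needed to select the alternative that maximizes a sum of private utilities. Dimension bounds of this kind restrict the protocol, for example by continuity, to prevent one real number from encoding many. We allow every encoding and instead limit the complexity of the decoder. We obtain the optimal success probability at each dimension.

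Several ingredients are borrowed. Hiding a comparison behind a common prefix is standard for the greater-than problem [14]. Comparing inputs with no positive coordinate to inputs with exactly one comes from set disjointness [15]. Our averaging argument is in the spirit of symmetrization [16] and of reductions to linear sketches [17]. Its correction of approximate marginals to exact ones resembles [18]. Theorem 3 uses the classical counting of sign patterns [19, 20].

## 3 Method

### 3.1 Background

**Multi-class GAM.** Inputs are $x\in\mathbb R^D$ and labels are $y\in[C]=\{1,\dots,C\}$, with $C\ge2$. A GAM has logits

$$g(x)=b+\sum_{i=1}^D F_i(x_i),\qquad b\in\mathbb R^C,\quad F_i:\mathbb R\to\mathbb R^C .$$

It predicts the class with the largest logit, with ties going to the smallest index. For a distribution of $(x,y)$, we write $\operatorname{acc}(g)$ for the probability of a correct prediction. The cross-entropy is

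$$\mathcal L(g)=\mathbb E\,\ell(g(x),y),\qquad \ell(v,y)=\ln\sum_{l=1}^C \exp(v_l)-v_y .$$

The loss $\ell$ is nonnegative, convex in $v$, and 2-Lipschitz for $\|\cdot\|_\infty$. Uniform guessing has loss $\ln C$.

**Shared shape functions.** Let $\mathcal T$ be a family of nonempty subsets of $[D]$ that covers $[D]$. We call its members *terms*.

**Definition 1.** The class $\mathcal G(\mathcal T,S)$ consists of the functions

$$g(x)=b+\sum_{I\in\mathcal T}\sum_{s=1}^S w_{I,s}\,f_{I,s}(x_I),$$

where $b,w_{I,s}\in\mathbb R^C$ and the $f_{I,s}$ are arbitrary measurable real functions. The *degree* of a feature is the number of terms containing it. The *width* $\kappa$ of the class is $S$ times the minimum degree.

Let $\mathcal T_r$ contain all nonempty sets of at most $r$ features. NBMs and NAMs with $S$ subnets lie in $\mathcal G(\mathcal T_1,S)$, where $\kappa=S$. Their pairwise versions, NB$^2$M and NA$^2$M, lie in $\mathcal G(\mathcal T_2,S)$, where $\kappa=SD$. Our impossibility results therefore hold for any number of bases and any basis network. Our positive result assumes that the required shape functions are available.

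### 3.2 Our baseline construction

The simplest use of width $\kappa$ is to serve $\kappa+1$ classes exactly.

**Proposition 1.** For every distribution and every GAM $g$, some $g'\in\mathcal G(\mathcal T,S)$ satisfies

$$\operatorname{acc}(g')\ge\min\Big\{1,\frac{\kappa+1}{C}\Big\}\operatorname{acc}(g).$$

If $\kappa\ge C-1$, then $g'$ can be chosen to have the same softmax probabilities as $g$ everywhere.

*Proof.* Put $k=\min\{\kappa,C-1\}$. Let $Y$ contain the $k+1$ classes that contribute most to $\operatorname{acc}(g)$, and fix $l_0\in Y$. On the $k$ coordinates in $Y\setminus\{l_0\}$, choose the weights $w_{I,s}$ to be distinct vectors of the form $(1,a,\dots,a^{k-1})$. Set their other coordinates to zero. Any $k$ of these weights are linearly independent.

At least $k$ shape functions see feature $i$. Hence the vector $(F_{i,l}(x_i)-F_{i,l_0}(x_i))_{l\in Y\setminus\{l_0\}}$ is a combination of their weights, with coefficients depending only on $x_i$. Let $f_{I,s}$ be the sum of its coefficients over $i\in I$. With suitable biases, we get $g'_l=g_l-g_{l_0}$ for $l\in Y$ and $g'_l=-1$ otherwise.

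Since $g'_{l_0}=0$, no class outside $Y$ is predicted. Whenever $g$ predicts a class in $Y$, so does $g'$, and it is the same class. If $Y=[C]$, all logits have been shifted equally. ∎

### 3.3 Discussion

**Why rank is not enough.** If a real score $f(x)$ takes values in $[C]$, then the logits

$$g_l(x)=l\,f(x)-l^2/2 \tag{1}$$

predict $f(x)$. Thus one subnet reproduces any classifier if some term sees all the features. Also, any feature with finitely many values passes through one real number without losing information. A lower bound must use both the separation of the features and the limited power of the output layer.

**Accuracy.** We give each class its own comparison between the two features, decided at an unknown binary digit. If a classifier responds to one of these comparisons, its answers on nearby inputs reveal which digit decided it. With $n$ possible digits, a message in $\mathbb R^S$ produces only $n^{S+o(1)}$ patterns of answers. It can therefore reveal the digits of only $S$ classes.

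**Cross-entropy.** We split a vector $z$ into random additive shares, one per feature. After a small correction to their distribution, every function that misses a share has a conditional mean that is exactly affine in $z$. Convexity then removes any benefit from nonlinear shape functions.

## 4 Results

All proofs are in the Appendix.

### 4.1 Accuracy

We state the main result for a general output layer.

**Definition 2.** A classifier on two features has *width $S$ and complexity $\Gamma$* if it has the form $h(\psi(x_1),x_2)\in[C]$, where $\psi:\mathbb R\to\mathbb R^S$ is arbitrary and $h$ satisfies the following condition. For every $N\ge1$ and all $u^1,\dots,u^N$, the vector $(h(v,u^1),\dots,h(v,u^N))$ takes at most $(\Gamma N)^S$ values as $v$ ranges over $\mathbb R^S$.

An arrangement of $m$ hyperplanes in $\mathbb R^S$ has at most $\sum_{i\le S}2^i\binom mi\le(2m+1)^S$ faces. This gives two examples.

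- **Linear output layer.** For logits $W\psi(x_1)+G(x_2)$ with arbitrary $G$, the $N$ predictions are determined by the signs of $N\binom C2$ affine functions of $v$. So $\Gamma=C^2$ suffices.
- **ReLU output network.** Suppose a network with $H$ hidden units receives $\psi(x_1)$ and any encoding of $x_2$. For each $u^k$, each of the $2^H$ activation patterns gives $H$ affine pre-activations and $\binom C2$ affine logit differences. The signs of all these functions determine the prediction. So $\Gamma=2^{H+1}(H+C^2)$ suffices.

**Theorem 1.** Let $C\ge2$, $\Gamma\ge1$ and $\delta\in(0,1)$. There is a finitely supported distribution on $\mathbb R^2\times[C]$, with uniform labels, such that:

1. some GAM has accuracy $1$;
2. for every $S\ge1$, every classifier of width $S$ and complexity $\Gamma$ has accuracy at most $(1+\delta)(S+1)/C$.

Each feature takes at most $2^{Cn}$ values, where $n=(\Gamma C/\delta)^{O(1/\delta)}$.

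**Corollary 1.** Suppose that some feature of minimum degree shares no term with some other feature. Then

$$\inf\ \sup_{g'\in\mathcal G(\mathcal T,S)}\frac{\operatorname{acc}(g')}{\operatorname{acc}(g)}=\min\Big\{1,\frac{\kappa+1}{C}\Big\},$$

where the infimum is over distributions and GAMs $g$ of positive accuracy.

The hypothesis holds for $\mathcal T_1$ whenever $D\ge2$. It also holds when $\mathcal T$ consists of the singletons and the edges of any non-complete graph.

### 4.2 Cross-entropy

For the loss used to train NBMs, even the partial guarantee of Proposition 1 has no analogue.

**Theorem 2.** Suppose that $[D]\notin\mathcal T$ and $\kappa\le C-2$. For every $\varepsilon\in(0,1)$ there is a finitely supported distribution on which some GAM has $\mathcal L(g)\le\varepsilon$, while

$$\mathcal L(g')>\ln C-\varepsilon\qquad\text{for every }g'\in\mathcal G(\mathcal T,S).$$

On the same distribution, some model in $\mathcal G(\mathcal T_1,1)$ has accuracy at least $1-\varepsilon$.

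The last statement shows that Theorems 1 and 2 describe different failures. Here the architecture contains a nearly perfect classifier, yet none of its members has a useful cross-entropy.

### 4.3 Complete interactions and small datasets

Corollary 1 excludes $\mathcal T_r$ for $r\ge2$, and its features take exponentially many values. The next result addresses both points, with a weaker bound.

**Theorem 3.** Let $1\le t\le D$ and $q\ge2$ be integers with $q^t\le C$. There is a dataset of $Cq^t$ points, with at most $Cq$ values per feature, such that:

1. a GAM with $\{0,1\}$-valued shape functions classifies every point correctly with margin at least $1$;
2. every model in $\mathcal G(\mathcal T_r,S)$ has accuracy at most $22\,t\,\kappa\,q^{r-t}\ln C$ on the dataset.

If $D\ge\log_2C$, taking $q=2$ and $t=\lfloor\log_2C\rfloor$ gives

$$\operatorname{acc}(g')\le 64\cdot2^r\,\frac{\kappa\ln^2C}{C}.$$

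For fixed $r$, this matches Proposition 1 up to $O(\log^2C)$. For fixed $D>r$ and large $C$, taking $t=D$ and $q=\lfloor C^{1/D}\rfloor$ gives accuracy $O_D(S\,C^{r/D-1}\log C)$.

### 4.4 Comparison with the original settings

Table 1 evaluates the results at problem sizes from [3]. Its entries describe the worst distribution with the given $D$ and $C$, and make no claim about the datasets themselves.

*Table 1: Worst-case guarantees. "Lossless $S$" is the smallest number of subnets that reproduces the probabilities of every GAM.*

| Size of | $D$ | $C$ | Accuracy retained, NBM with $S=1$ | Lossless $S$, NBM | Lossless $S$, NB$^2$M |
|---|---:|---:|---:|---:|---:|
| CoverType | 54 | 7 | 2/7 | 6 | 1 |
| CUB | 278 | 200 | 1/100 | 199 | 1 |
| iNaturalist Birds | 278 | 1,486 | 1/743 | 1,485 | 6 |

**Number of bases.** One could give each class its own coefficients on $B$ shared bases. That model has width $B$, so Theorem 1 limits its guarantee to $(B+1)/C$. Smoothness of the target does not remove this limit. On a finite set, the target's shape functions can be interpolated in the reproducing kernel Hilbert space of any strictly positive definite kernel. A common rescaling then puts them in its unit ball without changing any prediction. The $O(\log D)$ rule for the number of bases in [3] concerns a scalar output and a Lipschitz loss, and it cannot extend to multi-class accuracy without a further assumption.

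## 5 Conclusion and future work

For NBMs with at least two features, keeping $S+1$ classes is the optimal worst-case use of $S\le C-1$ subnets. Larger basis networks and output networks of fixed size cannot improve this guarantee. For cross-entropy, interactions short of full order affect the threshold only through the number of shape functions that see each feature.

All our examples have dependent features, and those of Theorems 1 and 2 use exponentially many feature values in $C$. We have not determined the exact accuracy guarantee when every pair of features interacts. For three features with all pairs, our bounds differ by a polynomial factor in $C$. It would also be useful to find conditions on real data that explain why one subnet often works well.

## A Appendix

Every feature below takes finitely many values, such as tuples of strings or integer vectors. We identify these values with distinct real numbers. Since shape functions are arbitrary, the choice of identification does not matter.

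### A.1 Accuracy guarantees

*Proof of Theorem 1.*

**The distribution.** Fix an integer $n$, to be chosen at the end. For $y\in\{0,1,\dots,C\}$, define a law $P_y$ as follows. Independently for each $l\in[C]$:

- draw $J_l$ uniformly from $[n]$;
- draw $u_l\in\{0,1\}^n$ uniformly, subject to its $J_l$-th bit being $1$ if $l=y$ and $0$ otherwise;
- let $p_l$ be the string formed by the first $J_l-1$ bits of $u_l$.

The features are $x_1=p=(p_1,\dots,p_C)$ and $x_2=u=(u_1,\dots,u_C)$. Note that $p$ determines $J$, and $(u,J)$ determines $p$. The data distribution draws $y$ uniformly from $[C]$ and then draws $(p,u)$ from $P_y$. The law $P_0$, with expectation $\mathbb E_0$, is used only in the analysis.

Read $n$-bit strings as integers, with the most significant bit first. Let $\theta(p_l)$ be the value of the $n$-bit string $p_l10\cdots0$, minus $1/2$. The logit $g_l=u_l-\theta(p_l)$ is positive exactly when $l=y$. This GAM has accuracy $1$.

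**Decomposing the accuracy.** Fix a classifier $h(\psi(p),u)$ of width $S$ and complexity $\Gamma$. An *$(l,j,\beta)$-resample* of $u$ changes only $u_l$. It keeps the first $j-1$ bits, sets bit $j$ to $\beta$, and redraws the later bits uniformly. For fixed $(p,u)$, define

$$\Delta_{l,j}=\Pr[h(\psi(p),u^1)=l]-\Pr[h(\psi(p),u^0)=l],$$

where $u^\beta$ is an $(l,j,\beta)$-resample of $u$.

The pair $(p,(u_k)_{k\ne l})$ has the same law under $P_0$ and $P_l$. Given this pair, $u$ is distributed as an $(l,J_l,0)$-resample under $P_0$, and as an $(l,J_l,1)$-resample under $P_l$. Since $\sum_lP_0[h=l]=1$,

$$C\cdot\operatorname{acc}=\sum_{l=1}^CP_l[h=l]=1+\sum_{l=1}^C\mathbb E_0\,\Delta_{l,J_l}. \tag{2}$$

From now on we work under $P_0$.

**Probing the classifier.** Set

$$\eta=\frac{\delta}{5C},\qquad K=\lceil\eta^{-3}\rceil,\qquad m=\lceil2\eta^{-2}\ln(2n/\eta)\rceil,\qquad N=2Cnm .$$

For each $(l,j,\beta)$, draw $m$ independent resamples of $u$. Let $\mathcal R$ be this indexed collection of $N$ probes. Given $u$, it is independent of $J$. Let $Z$ be the vector of answers $h(\psi(p),u')$ for $u'\in\mathcal R$.

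Replacing probabilities by frequencies gives estimates $\widehat\Delta_{l,j}$ that depend only on $Z$. Given $(p,u)$, each estimate averages $m$ independent variables in $[-1,1]$. By Hoeffding's inequality, for each $l$,

$$\Pr\Big[\max_j|\widehat\Delta_{l,j}-\Delta_{l,j}|>\eta\Big]\le2n\exp(-m\eta^2/2)\le\eta. \tag{3}$$

Lemma 1 below and Markov's inequality give

$$\Pr\big[\#\{j>J_l:\Delta_{l,j}>\eta\}\ge K\big]\le\frac1{K\eta^2}\le\eta. \tag{4}$$

Let $L_l(Z)$ contain the $K$ largest indices $j$ with $\widehat\Delta_{l,j}>2\eta$, or all such indices if there are fewer than $K$.

Suppose that $\Delta_{l,J_l}>3\eta$ and that neither event in (3) and (4) occurs. Then $\widehat\Delta_{l,J_l}>2\eta$, and fewer than $K$ larger indices have this property. Hence $J_l\in L_l(Z)$. Since $\Delta_{l,J_l}\le1$ always,

$$\mathbb E_0\,\Delta_{l,J_l}\le\Pr[J_l\in L_l(Z)]+5\eta .$$

Put $V=\#\{l:J_l\in L_l(Z)\}$. Equation (2) now gives

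$$C\cdot\operatorname{acc}\le1+\delta+\mathbb E_0V. \tag{5}$$

**Choosing $n$.** Let $\lambda=n/(2KC)$, and choose $n$ so that $\lambda>1$ and $e\Gamma N\le\lambda^{1+\delta}$. The second condition reads

$$2e\Gamma Cm\,(2KC)^{1+\delta}\le n^\delta .$$

Here $K$ and $m/\ln n$ are bounded by polynomials in $C/\delta$, and $\ln n\le(2/\delta)n^{\delta/2}$. So some $n=(\Gamma C/\delta)^{O(1/\delta)}$ suffices, independently of $S$. Lemma 2 and Jensen's inequality give

$$\lambda^{\mathbb E_0V}\le e(\Gamma N)^S\le\lambda^{(1+\delta)S}.$$

Thus $\mathbb E_0V\le(1+\delta)S$, and (5) proves the theorem. ∎

**Lemma 1.** For each $l$, we have $\mathbb E_0\sum_{j>J_l}\Delta_{l,j}^2\le1$.

*Proof.* Condition on $p$ and $(u_k)_{k\ne l}$. The bits of $u_l$ after position $J_l$ are independent and uniform. Reveal them in order, and consider the Doob martingale of $\mathbf 1[h(\psi(p),u)=l]$. Its increment at bit $j$ is $\pm\Delta_{l,j}/2$. The expected sum of the squared increments is the variance of an indicator, which is at most $1/4$. ∎

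**Lemma 2.** For $\lambda=n/(2KC)$, we have $\mathbb E_0\lambda^V\le e(\Gamma N)^S$.

*Proof.* Let $n_l$ be the number of zeros in $u_l$. For $a\in\{0,1\}^n$,

$$P_0[J_l=j,\ u_l=a]=\frac{\mathbf 1[a_j=0]}{n\,2^{n-1}} .$$

It follows that $\mathbb E_0[1/n_l]\le2/n$. It also follows that, given $(u,\mathcal R)$, the $J_l$ are independent, and each is uniform on the zeros of $u_l$.

Given $(u,\mathcal R)$, Definition 2 confines $Z$ to a fixed set $\mathcal Z$ of at most $(\Gamma N)^S$ vectors. Therefore

$$\mathbb E_0[\lambda^V\mid u,\mathcal R]
\le\sum_{z\in\mathcal Z}\mathbb E_0\Big[\prod_l\lambda^{\mathbf 1[J_l\in L_l(z)]}\,\Big|\,u,\mathcal R\Big]
\le(\Gamma N)^S\prod_l\Big(1+\frac{\lambda K}{n_l}\Big).$$

The $n_l$ are independent. So the last product has expectation at most $(1+2\lambda K/n)^C=(1+1/C)^C\le e$. ∎

*Proof of Corollary 1.* Proposition 1 gives one inequality. For the other, apply Theorem 1 with $\Gamma=C^2$. Put $p$ in the given feature of minimum degree, put $u$ in a feature that shares no term with it, and make all other features constant. Every $g'\in\mathcal G(\mathcal T,S)$ then has the form $W\psi(p)+G(u)$ with $\psi(p)\in\mathbb R^\kappa$. Its accuracy is at most $\min\{1,(1+\delta)(\kappa+1)/C\}$. Let $\delta\to0$. ∎

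### A.2 Cross-entropy guarantees

*Proof of Theorem 2.* Relabel the features so that feature 1 has minimum degree. The hypotheses imply $C\ge3$ and $D\ge2$. Write $e_l$ for the standard basis vectors of $\mathbb R^C$, and $\mathbf 1$ for their sum.

**A linear problem.** Set $\eta=\varepsilon/(3\ln C)$ and $K=C(C+2)\ln C/\eta$. Choose a positive integer $M$ so large that $\gamma=2K/M$ satisfies $6C\gamma\le\varepsilon/2$. Draw $(z,y)$ as follows.

- With probability $1-\eta$, the label $y$ is uniform and $z=e_y$.
- With probability $\eta$, the vector $z$ is uniform on $\{0,M\mathbf 1,-Me_1,\dots,-Me_C\}$, and $y$ is uniform on the indices of its largest coordinates.

Choose $\lambda>0$ with $C\exp(-\lambda)\le\varepsilon/3$. Then

$$\mathbb E\,\ell(\lambda z,y)\le C\exp(-\lambda)+\eta\ln C\le2\varepsilon/3. \tag{6}$$

We claim that, for all $b\in\mathbb R^C$,

$$\operatorname{rank}A\le C-2\quad\Longrightarrow\quad\mathbb E\,\ell(b+Az,y)>\ln C-\varepsilon. \tag{7}$$

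We may assume that this expected loss is at most $\ln C$. Each pair $(z,y)$ of the second kind has probability at least $\eta/(C(C+2))$, so its loss is at most $K$. Since $\ell(v,y)\ge\max_lv_l-v_y$, the logits of any two possible labels at such a $z$ differ by at most $K$. Comparing $z=-Me_l$ and $z=M\mathbf 1$ with $z=0$ gives

$$|A_{kl}-A_{k'l}|\le\gamma\quad(k,k'\ne l),\qquad |(A\mathbf 1)_k-(A\mathbf 1)_{k'}|\le\gamma\quad(\text{all }k,k').$$

By the rank bound, some $\xi\ne0$ satisfies $\xi^\top A=0$ and $\xi^\top\mathbf 1=0$. Subtracting a multiple of $\mathbf 1$ from a column of $A$ preserves the loss, the two displayed bounds, and $\xi^\top A=0$. We may therefore assume that all off-diagonal entries have absolute value at most $\gamma$.

By the bound on row sums, any two diagonal entries then differ by at most $2C\gamma$. Choose $l$ maximizing $|\xi_l|$. The equation $(\xi^\top A)_l=0$ gives $|A_{ll}|\le C\gamma$. So every entry of $A$ has absolute value at most $3C\gamma$.

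It follows that $\ell(b+Ae_y,y)\ge\ell(b,y)-6C\gamma$. The average of $\ell(b,y)$ over uniform $y$ is at least $\ln C$. The expected loss is therefore at least $(1-\eta)(\ln C-6C\gamma)\ge\ln C-5\varepsilon/6$. This proves (7).

**From the linear problem to features.** Apply Lemma 3 below to the support of $z$, with $\delta=\min\{\varepsilon/(6\lambda),\varepsilon/2\}$. Given $(z,y)$, draw $x$ from $Q_z$. By (6) and the Lipschitz property, the GAM $g(x)=\lambda\sum_ix_i$ has loss at most $2\varepsilon/3+2\lambda\delta\le\varepsilon$.

Now let $g'\in\mathcal G(\mathcal T,S)$. Every term misses some feature, so $\mathbb E[f_{I,s}(x_I)\mid z,y]$ is an affine function of $z$. It is constant if $1\notin I$. Hence

$$\mathbb E[g'(x)\mid z,y]=b+Az$$

for some $b$ and $A$, where the columns of $A$ lie in the span of the $\kappa$ weights $w_{I,s}$ with $1\in I$. Jensen's inequality and (7) give $\mathcal L(g')>\ln C-\varepsilon$.

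Finally, the shares are integer vectors, so $\sum_ix_i=z$ with probability at least $1-\delta$. The additive score $f(x)=\sum_i\langle(1,\dots,C),x_i\rangle$ therefore equals $y$ with probability at least $1-\eta-\delta\ge1-\varepsilon$. For this score, the logits (1) belong to $\mathcal G(\mathcal T_1,1)$. ∎

**Lemma 3 (Linearization).** Let $D\ge2$ and $\delta>0$, and let $\Omega\subset\mathbb Z^C$ be finite. There are finitely supported probability laws $(Q_z)_{z\in\Omega}$ on $(\mathbb Z^C)^D$ such that:

1. $\mathbb E_{Q_z}\|\sum_ix_i-z\|_\infty\le\delta$ for every $z\in\Omega$;
2. for each $j$, the marginal law of $(x_i)_{i\ne j}$ is an affine function of $z$;
3. for $j=1$, this marginal does not depend on $z$.

*Proof.* Let $L$ be a large integer. Constants in $O(\cdot)$ depend on $C$, $D$ and $\Omega$, but not on $L$. For a finitely supported signed measure, $\|\cdot\|$ denotes the sum of the absolute values of its masses.

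Let $U$ be the uniform law on $\{0,\dots,L-1\}^C$. Under $\mu$, draw $x_2,\dots,x_D$ independently from $U*U$ and set $x_1=-\sum_{i\ge2}x_i$. We use two kinds of operators on measures:

- $\tau_a$ translates $x_1$ by $a$, and $\partial_a=\tau_a-\mathrm{Id}$;
- $R_j$ is the push-forward that resets $x_j$ to zero.

The $R_j$ are commuting idempotents and do not increase $\|\cdot\|$. Also $R_1\partial_a=0$, and $R_j$ commutes with $\partial_a$ for $j\ge2$.

**The marginals are nearly affine.** For $j\ge2$, the measure $R_j\mu$ is a probability measure convolved, in its first coordinate, with two reflected copies of $U$. Translating $U$ by $a$ changes it by at most $2\|a\|_1/L$ in norm. Applying one difference to each copy gives

$$\|\partial_a\partial_bR_j\mu\|\le4\|a\|_1\|b\|_1/L^2 .$$

Since $\partial_{a+b}=\partial_a+\partial_b+\partial_a\partial_b$ and $\partial_0=0$, the map $a\mapsto\partial_aR_j\mu$ is additive and odd up to $O(L^{-2})$ on bounded sets. Define

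$$\nu_z=\partial_z\mu-\sum_{l=1}^Cz_l\,\partial_{e_l}\mu .$$

Writing $z$ as a sum of vectors $\pm e_l$, we get $\|R_j\nu_z\|=O(L^{-2})$ for $j\ge2$. Moreover, $R_1\nu_z=0$.

**Making them exactly affine.** Put

$$\nu'_z=\nu_z-\prod_{j=1}^D(\mathrm{Id}-R_j)\,\nu_z .$$

Because $R_j(\mathrm{Id}-R_j)=0$, we have $R_j\nu'_z=R_j\nu_z$ for every $j$. In particular, $\nu'_z$ has total mass zero. After expanding the product, every remaining term of $\nu'_z$ contains some $R_j$, so $\|\nu'_z\|=O(L^{-2})$.

Let $\omega=\sum_{z\in\Omega}|\nu'_z|$, and define

$$Q_z=\frac{\tau_z\mu-\nu'_z+\omega}{1+\|\omega\|}.$$

This is a probability law, since $\omega-\nu'_z$ is nonnegative with total mass $\|\omega\|$. For every $j$,

$$R_jQ_z=\frac{R_j\mu+R_j\omega+\sum_lz_l\,R_j\partial_{e_l}\mu}{1+\|\omega\|}.$$

This is affine in $z$, and it is constant for $j=1$. Statements 2 and 3 follow.

Under $\tau_z\mu$, the shares sum to $z$ exactly. The rest of $Q_z$ has mass $O(L^{-2})$ and is supported on vectors with entries of size $O(L)$. The expectation in statement 1 is thus $O(1/L)$, which is at most $\delta$ for large $L$. ∎

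### A.3 Guarantees for complete interactions

We use Warren's bound [19] in the form given in [20]: if $m\ge P$, then $m$ real polynomials of degree at most $d$ in $P$ variables realize at most $(8edm/P)^P$ sign patterns in $\{-,0,+\}^m$.

*Proof of Theorem 3.*

**The dataset.** Put $N=q^t$. The data points are indexed by $(j,\sigma)\in[C]\times[q]^t$. For $i\le t$, feature $i$ equals $(j,\sigma_i)$, and all other features are constant. The label is $\pi_j(\sigma)$, where $\pi_1,\dots,\pi_C:[q]^t\to[C]$ are injections to be chosen.

For $i\le t$, set $F_{i,l}(j,a)=1$ if $l=\pi_j(\sigma')$ for some $\sigma'$ with $\sigma'_i=a$. Set all other values to zero. At the point $(j,\sigma)$, the logit of $\pi_j(\sigma')$ counts the coordinates on which $\sigma$ and $\sigma'$ agree. Classes outside the range of $\pi_j$ have logit zero. This proves statement 1 for any choice of injections.

**Counting predictions.** Consider a model in $\mathcal G(\mathcal T_r,S)$. Terms disjoint from $[t]$ are constant and can be absorbed into the bias. All features have the same degree, so at most $t\kappa$ shape functions remain. Each has $C$ weights and is evaluated at no more than $Cq^r$ distinct arguments. The logits on the dataset are therefore polynomials of degree at most two in at most

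$$C+t\kappa(C+Cq^r)\le P:=2Ct\kappa q^r$$

real variables. The predictions are determined by the signs of at most $C^4$ logit differences. By Warren's bound, or by the trivial bound $3^P$ if there are fewer than $P$ differences, the number of prediction vectors is at most $(16eC^4)^P\le C^{10P}$. This set of vectors does not depend on the injections.

**Choosing the labels.** Draw the injections independently and uniformly, and fix a prediction vector. Any $k$ points with the same index $j$ are all predicted correctly with probability at most $(C-k)!/C!\le(e/C)^k$. By independence, the bound $(e/C)^k$ holds for any $k$ points.

Take $k=\lceil11P\ln C\rceil$. Since $P\ge4C$, we have $k\ge e^3N$. The probability of at least $k$ correct predictions is at most

$$\binom{CN}{k}\Big(\frac eC\Big)^k\le\Big(\frac{e^2N}{k}\Big)^k\le\exp(-k)\le C^{-11P}.$$

By a union bound, there are injections for which every model is correct on fewer than $k$ points. Every model then has accuracy at most

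$$\frac{11P\ln C}{CN}=22\,t\,\kappa\,q^{r-t}\ln C. \qquad ∎$$
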